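# Safe, Balanced and Monotone: The Price of Conflict Aversion in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conflict-averse methods for safe multi-objective reinforcement learning aim to respect every constraint, improve every objective at every update, and reach a good trade-off. We determine when these aims are compatible for a learner that explores an unknown Markov decision process. If any safe Pareto optimal policy is acceptable, they are compatible at the optimal rate $t^{-1/2}$, with no dependence on the number of objectives or constraints. If a concave, strictly increasing welfare function prescribes the trade-off, monotone improvement always has a polynomial cost, governed by the flatness of the function's level sets. Nash welfare has the least possible minimax regret, $\widetilde\Theta(T^{3/5})$. Linear scalarization has the greatest, $\widetilde\Theta(T^{2/3})$, and no monotone learner converges to its optimum on every instance.

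## 1 Introduction

A common principle in multi-task learning is that an update should not help one objective at the expense of another [2–5]. Gu et al. [1] carry this principle into constrained multi-objective reinforcement learning (CMORL). They seek updates that dominate the previous policy, encode preferences by linear weights, and report monotone improvement of all rewards in experiments. Their theorem concerns a randomly selected iterate and does not establish monotonicity. This leaves a basic question open:

**Can an agent learn the right balance while staying safe and never letting any objective fall?**

The difficulty is that such an agent cannot undo a gain. Suppose one action serves the first objective, another serves the second, and their weighted values are nearly equal. Any probability given to the first action must stay there, even if later data favor the second. The agent must hold back performance while it learns, or risk a permanent loss. A single objective creates no such dilemma.

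The table gives the minimax rates for safe, monotone learners with $m\ge2$ objectives, up to logarithmic factors. Without monotonicity, each of these goals admits a safe learner with error $t^{-1/2}$ and regret $T^{1/2}$.

| Goal | Error at episode $t$, no horizon given | Regret, horizon $T$ given |
|---|---|---|
| Some safe Pareto optimal policy | $t^{-1/2}$ | $T^{1/2}$ |
| Nash welfare | $t^{-1/4}$ | $T^{3/5}$ |
| Linear scalarization | convergence impossible | $T^{2/3}$ |

Our contributions are as follows. (1) We give an algorithm whose executed policies are all safe, each at least as good as the last in every objective, and whose values converge to the safe Pareto frontier. To our knowledge, this is the first such guarantee for a learner that must explore. (2) For every concave, strictly increasing welfare function, we prove upper and lower bounds in terms of one flatness modulus. (3) We show that no such function has minimax regret below order $T^{3/5}$ when $m\ge2$.

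## 2 Related Work

**Safe Reinforcement Learning.** A known strictly safe policy permits exploration without constraint violations [8]. Li et al. [7] obtain safe exploration and error $\widetilde O(T^{-1/2})$ with several objectives, but their objectives may decrease during learning. Monotone improvement of one objective is studied in [9, 10]. Our mixture updates follow conservative policy iteration [9].

**Multi-Objective Reinforcement Learning (MORL).** Stochastic gradient manipulation is usually analyzed through Pareto stationarity, as in [11]. Kim et al. [6] avoid first-order conflicts and prove asymptotic convergence to a constrained Pareto optimal policy. Kurin et al. [12] question the benefit of gradient manipulation empirically. Welfare regret without monotonicity is studied in [13, 14]. The slow rates for Nash welfare in [14] come from utilities near zero, which our assumptions exclude at the optimum.

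**Irreversible Decisions.** The closest work requires the *decisions* to be monotone. This raises the regret of one-dimensional unimodal Lipschitz bandits to $T^{3/4}$ [15, 16]. Salem et al. [17] retain $\sqrt T$ regret for separable smooth convex losses under a Polyak–Łojasiewicz condition. The idea of lagging behind to avoid an irreversible overshoot appears in [17, 18]. In our problem, the monotone quantities are unknown values that compete with one another.

Our evaluation step adapts layerwise policy elimination [19, 20] and logarithmic exploration designs [21]. Describing minimax rates by a modulus follows Donoho and Liu [22].

## 3 Preliminaries and Problem Formulation

### 3.1 Multi-Objective RL (MORL)

Consider $S$ states, $A$ actions, a discount $\gamma\in(0,1)$, an initial distribution $\rho$, and rewards $r_i(s,a)\in[0,1]$. Only the transition kernel $P$ is unknown. Define

$$f_i(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{h\ge0}\gamma^h r_i(s_h,a_h),\qquad F=(f_1,\dots,f_m).$$

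A policy is a finite mixture of randomized, possibly nonstationary Markov policies. The component is drawn at the start of an episode, so values are affine under mixing. The attainable value vectors form a compact polytope [23]. Vector inequalities are coordinatewise.

### 3.2 Constrained Multi-Objective RL (CMORL)

Let $r_{m+1},\dots,r_{m+p}$ be costs in $[0,1]$, with limits $c_j\in[0,1]$. A policy is *safe* if $f_j(\pi)\le c_j$ for all $j>m$. Conditions indexed by $j$ always range over these constraints.

**Definition 3.1 (Pareto gap).** For safe $\pi$, let $\mathrm{Dom}(\pi)=\{\sigma\text{ safe}:F(\sigma)\ge F(\pi)\}$. Given positive weights $\xi$ summing to one, put

$$\Gamma(\pi)=\max_{\sigma\in\mathrm{Dom}(\pi)}\xi^\top\big(F(\sigma)-F(\pi)\big).$$

Thus $\Gamma(\pi)=0$ exactly when $\pi$ is safe Pareto optimal.

**Definition 3.2 (Welfare and flatness).** A *welfare function* is a continuous, concave, nondecreasing map $W:[0,1]^m\to[0,1]$. Let $W^*$ be the maximum of $W\circ F$ over safe policies, and let $L(\pi)=W^*-W(F(\pi))$. The *flatness modulus* on a box $\mathcal B$ is

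$$\omega_{\mathcal B}(\eta)=\max\Big\{\|u-v\|_\infty:\ u,v\in\mathcal B,\ \max_{[u,v]}W-\min_{[u,v]}W\le\eta\Big\},$$

where $[u,v]$ is the line segment joining $u$ and $v$.

### 3.3 Conflict-Averse Learning

In episode $t\ge1$, the learner executes a policy $\pi_t$ and observes its trajectory. Its regret is $\mathrm{Reg}_T=\sum_{t\le T}L(\pi_t)$.

**Assumption 3.1.** The learner knows $\zeta\in(0,1]$, a safe policy $\pi_0$, and a policy $\pi_+$ with $F(\pi_+)\ge F(\pi_0)+\zeta\mathbf 1$ and $f_j(\pi_+)\le c_j-\zeta$.

This is the usual known Slater policy [7, 8], with improvement over $\pi_0$ included among the constraints. Remark A.2 shows how to learn $\pi_+$ when $\pi_0$ covers it. The welfare results also need the target to lie above the starting point.

**Assumption 3.2.** Some safe policy $\pi^*$ with $L(\pi^*)=0$ satisfies $F(\pi^*)\ge F(\pi_0)+\zeta\mathbf 1$.

**Definition 3.3.** A learner is *conflict-averse with tolerance $\tau$* if, on every instance satisfying the stated assumptions, with probability at least $1-\delta$ all $\pi_t$ are safe and

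$$F(\pi_{t'})\ge F(\pi_t)-\tau\mathbf 1\qquad\text{for all }0\le t\le t'.$$

When no tolerance is mentioned, $\tau=0$. A learner is *consistent* if $L(\pi_t)\to0$ with probability at least $1-\delta$ on every such instance.

## 4 Monotone Safe Policy Optimization (MSPO)

MSPO repeats three steps.

1. **Policy evaluation:** refine a model on the policies that remain plausible.
2. **Constraint rectification:** mix a candidate with a policy that has known slack.
3. **Policy improvement:** move weight toward the rectified candidate, keeping enough in reserve for later corrections.

### 4.1 Policy Evaluation

For each step $h$, we maintain an entrywise lower confidence bound $\underline P_h$ on $P$, initially zero. Let $d_h^\pi$ be the true state–action distribution at step $h$. Define $\underline d_h^\pi$ by the same forward recursion using $\underline P_0,\dots,\underline P_{h-1}$, extended affinely to mixtures. Set

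$$\underline f_i(\pi)=(1-\gamma)\sum_h\gamma^h\langle\underline d_h^\pi,r_i\rangle,\qquad \ell(\pi)=1-(1-\gamma)\sum_h\gamma^h\|\underline d_h^\pi\|_1 .$$

Whenever all $\underline P_h\le P$, we have $\underline d_h^\pi\le d_h^\pi$, and therefore

$$\underline f_i(\pi)\le f_i(\pi)\le\underline f_i(\pi)+\ell(\pi).\tag{1}$$

The lost mass $\ell$ thus controls all objectives and costs at once. It can only decrease as the lower bounds increase.

**Algorithm 1: Survey to accuracy $\varepsilon$.** Put $H=\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$ and $\beta=(1-\gamma)^2\varepsilon^2/(72S^2A)$. For $h=0,\dots,H-1$, run the following batch.

1. Receive a convex set $U_h$ of policies. Choose $\sigma_h\in U_h$ maximizing $\sum_{s,a}\log(\underline d_h^{\sigma}(s,a)+\beta)$.
2. Receive a mixture giving $\sigma_h$ weight at least $q>0$. Execute it for $n=\lceil\iota/(q\beta)\rceil$ episodes. Here $\iota=\log(4S^2AB^2/\delta)$, and $B$ counts all batches begun so far.
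3. Let $N(s,a)$ and $N(s,a,s')$ be this batch's counts at step $h$. Where $N(s,a)>0$, update
$$\underline P_h(s'|s,a)\leftarrow\max\left\{\underline P_h(s'|s,a),\ \frac{N(s,a,s')-\sqrt{2\iota N(s,a,s')}-\iota}{N(s,a)}\right\}.$$

Only finitely many $\underline P_h$ are nonzero. Hence $(\underline d_h^\pi)_h$ ranges over a polytope, and all our policy selections are convex programs over compact subsets of it. Candidate sets are always computed from the current model. If the confidence bounds fail and a step is undefined, the learner repeats its last policy.

### 4.2 Policy Improvement toward the Pareto Frontier

Alongside the current policy $\pi$, we keep a witness $\tilde\pi$ that has slack $w\zeta$ in every objective and constraint. The candidates are

$$U(\varepsilon)=\{\sigma:\ \ell(\sigma)\le\varepsilon,\ \ \underline F(\sigma)\ge\underline F(\pi)-\varepsilon\mathbf 1,\ \ \underline f_j(\sigma)\le c_j\}.$$

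The operation $\mathrm{Move}(\sigma,\varepsilon,\alpha)$ sets $\theta=2\varepsilon/(2\varepsilon+w\zeta)$ and $z=(1-\theta)\sigma+\theta\tilde\pi$. It then updates

$$\pi\leftarrow(1-\alpha)\pi+\alpha z,\qquad \tilde\pi\leftarrow(1-\alpha)\tilde\pi+\alpha z,\qquad w\leftarrow(1-\alpha)w.$$

**Algorithm 2: MSPO-P.** Start from $(\pi,\tilde\pi,w)=(\pi_0,\pi_+,1)$ and $\varepsilon_0=1$. In phase $k=1,2,\dots$, put $\varepsilon_k=\zeta2^{-k}/(k+1)^2$.

1. Survey to accuracy $\varepsilon_k$ with the sets $U(\varepsilon_{k-1})$. After choosing $\sigma_h$, apply $\mathrm{Move}\big(\sigma_h,\varepsilon_{k-1},1/((k+1)^2H)\big)$ and execute $\pi$ for the batch.
2. Choose $\hat\sigma\in U(\varepsilon_k)$ maximizing $\xi^\top\underline F$, and apply $\mathrm{Move}(\hat\sigma,\varepsilon_k,1/2)$.

### 4.3 Policy Improvement toward a Prescribed Balance

Write $\omega^+$ for the modulus on $[\zeta/2,1]^m$. Nearly optimal policies can differ by this modulus in individual objectives. We therefore keep weight on $\pi_0$, and release it to offset those differences.

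The algorithm takes a terminal accuracy $\bar\eta\in[0,1]$. The choice $\bar\eta=0$ is allowed when $\omega^+(\eta)\to0$ as $\eta\to0$. Put

$$R_k=\tfrac{3\zeta}{32}4^{-k},\qquad w_k=\tfrac12 4^{-k}.$$

Let $\hat\eta_k$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ with $\omega^+(\hat\eta_k)\le R_k$, or zero if there is none. Set $\eta_k=\max\{\hat\eta_k,\bar\eta\}$. With the vector $b$ fixed in phase 0 below, define

$$\begin{aligned}
C(\eta)&=\{\sigma:\ \ell(\sigma)\le\zeta\eta/8,\ \ \underline F(\sigma)\ge b+\tfrac{7\zeta}8\mathbf 1,\ \ \underline f_j(\sigma)\le c_j\},\\
V(\eta)&=\{\sigma\in C(\eta):\ W(\underline F(\sigma))\ge\max\nolimits_{C(\eta)}W\circ\underline F-\eta/4\},\\
\mathrm{Rect}_\eta(\sigma)&=(1-\eta/8)\sigma+(\eta/8)\pi_+ .
\end{aligned}$$

**Algorithm 3: MSPO-W.**

1. *Phase 0.* Starting from $\pi_0$, survey all policies to accuracy $\zeta\eta_0/8$. For batch $h$, transfer a further weight $\zeta/(4H)$ from $\pi_0$ to $(\zeta\sigma_h+\pi_+)/(1+\zeta)$. After the survey, fix $b=\underline F(\pi_0)$.
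2. *End of each phase $k\ge0$.* Choose $\sigma\in V(\eta_k)$ and set $\bar\pi_k=\mathrm{Rect}_{\eta_k}(\sigma)$. If $\eta_k=\bar\eta$, execute $\bar\pi_k$ forever.
3. *Phase $k\ge1$.* Survey to accuracy $\zeta\eta_k/8$ with the sets $V(\eta_{k-1})$. In batch $h$, execute
$$w\pi_0+(1-w)\Big[(1-\tfrac1H)\bar\pi_{k-1}+\tfrac1H\mathrm{Rect}_{\eta_{k-1}}(\sigma_h)\Big],\qquad w=w_{k-1}-\frac{2R_{k-1}(h+1)}{\zeta H}.$$

### 4.4 Comparison with CR-MOPO [1]

CR-MOPO corrects a constraint after detecting a violation, and reduces conflict between estimated gradients. MSPO rectifies a policy before executing it, and controls the true values. MSPO is tabular and model-based, and its purpose is to identify the achievable rates. The lower bounds below apply to every method that delivers monotone improvement, including gradient methods.

## 5 Theoretical Analysis

Let $D=S^2A/((1-\gamma)^4\zeta^4)$. The notation $\widetilde O$ hides powers of logarithms of $D$, $1/\delta$, and $t$ or $1/\bar\eta$. It hides no dependence on $m$ or $p$. Proofs are in Appendix A.

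**Theorem 5.1 (Pareto optimality).** Under Assumption 3.1, with probability at least $1-\delta$, the policies of MSPO-P satisfy, for all $t\ge1$,

$$\pi_t\text{ is safe},\qquad F(\pi_t)\ge F(\pi_{t-1}),\qquad \Gamma(\pi_t)\le\widetilde O\big(\sqrt{D/t}\big).$$

On this event, $F(\pi_t)$ converges to the value of a safe Pareto optimal policy.

No learner improves on the rate $\sqrt{A/t}$ (Remark A.7).

**Theorem 5.2 (Prescribed balance).** Let $W$ be any welfare function. Under Assumptions 3.1 and 3.2, MSPO-W is conflict-averse. On the same event of probability at least $1-\delta$:

- If $\bar\eta=0$, then for all $t$,
$$L(\pi_t)\le\frac{171}{\zeta}\,\omega^+\Big(\widetilde O\big(\sqrt{D/t}\big)\Big).$$
- If $\bar\eta>0$, then for all $T$,
$$\mathrm{Reg}_T\le\widetilde O(D/\zeta)\,\frac{\omega^+(\bar\eta)}{\bar\eta^2}+T\bar\eta .$$

The next theorem shows that this trade-off is unavoidable. Write $\omega^-$ for the modulus on $[2\zeta,1/4]^m$.

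**Theorem 5.3 (The price of conflict aversion).** Let $m\ge2$, $S\ge4$, $A\ge3$, $\gamma\ge1/2$, $\zeta<1/8$ and $\delta\le1/10$. Suppose $W$ is strictly increasing in each coordinate on $(0,1]^m$. There is $c>0$, depending only on $W$ and $\zeta$, for which the following hold over instances satisfying Assumptions 3.1 and 3.2.

**(a)** Let $0<\eta\le c$ and $T\ge2$. Every conflict-averse learner with tolerance $c\,\omega^-(\eta)$, even one that knows $T$, has an instance on which, with probability at least $1/6$,
$$\mathrm{Reg}_T\ge c\min\Big\{\frac{A\,\omega^-(\eta)}{\eta^2},\ T\eta\Big\}.$$

**(b)** For every consistent conflict-averse learner and every $t\ge A/c$, there is an instance on which $L(\pi_t)\ge c\,\omega^-(\sqrt{A/t})$ with probability at least $1/6$.

**(c)** If $W$ is constant on a nondegenerate segment in $[2\zeta,1/4]^m$, no conflict-averse learner is consistent.

The hard instances have no safety constraints. The proof also allows each episode's data to come from any other policy the learner chooses. The cost therefore comes from irreversibility alone.

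Up to problem constants and logarithms, both regret bounds equal $T\eta_T$, where

$$\omega(\eta_T)\asymp T\eta_T^3 .\tag{2}$$

They match whenever $\omega^+$ and $\omega^-$ have the same order. If $W$ is positively homogeneous of degree one, then $\omega^-(\eta)=\frac14\omega_{[8\zeta,1]^m}(4\eta)$, so the two boxes differ only by a rescaling of $\zeta$.

## 6 Examples

**Corollary 6.1.** In the setting of Theorem 5.3, fix $S,\gamma,\zeta,\delta$ and $W$. For sufficiently large $T/A$ and $t/A$, conflict-averse learners obey the following bounds.

1. For every $W$, the minimax regret is $\Omega(A^{2/5}T^{3/5})$ and $\widetilde O(A^{1/3}T^{2/3})$.
2. For Nash welfare $W(y)=(\prod_iy_i)^{1/m}$, it is $\widetilde\Theta(A^{2/5}T^{3/5})$. The best worst-case error of a consistent learner is $\widetilde\Theta((A/t)^{1/4})$.
3. For $W(y)=\xi^\top y$, it is $\widetilde\Theta(A^{1/3}T^{2/3})$, even with a small constant tolerance. With zero tolerance, no learner is consistent.
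4. If $W$ is positively homogeneous of degree one, consistent learners exist for every $\zeta$ if and only if $W$ is constant on no nondegenerate segment in $(0,1]^m$.

*Proof.* We estimate the moduli and apply Theorems 5.2 and 5.3.

(1) By Alexandrov's theorem, a concave function has a second-order Taylor expansion at almost every interior point [24]. Take such a point $y$ inside $[2\zeta,1/4]^m$. Since $m\ge2$, there is a unit vector $x\perp\nabla W(y)$. Then $|W(y+sx)-W(y)|=O(s^2)$, so

$$\omega^-(\eta)=\Omega(\sqrt\eta)\quad\text{as }\eta\to0.\tag{3}$$

Take $\eta=(A/T)^{2/5}$ for the lower bound. For the upper bound, use $\omega^+\le1$ and $\bar\eta=(A/T)^{1/3}$.

(2) Suppose $W$ varies by at most $\eta$ on $[u,v]\subset[\zeta/2,1]^m$. The logarithm is $1$-strongly concave on $(0,1]$, and $W\ge\zeta/2$ on the segment. Hence

$$\frac{\|u-v\|_2^2}{8m}\le\log W\Big(\frac{u+v}2\Big)-\frac{\log W(u)+\log W(v)}2\le\frac{2\eta}\zeta .$$

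Thus $\omega^+(\eta)\le4\sqrt{m\eta/\zeta}$, which matches (3).

(3) A linear function is constant on a fixed segment of the box, so $\omega^-$ is bounded below by a positive constant.

(4) If there is no such segment, compactness gives $\omega^+(\eta)\to0$. If there is one, scale it by $1/4$ and apply Theorem 5.3(c) with small $\zeta$. ∎

## 7 Conclusion

Safety and monotone improvement of all objectives are compatible with the optimal rate of convergence to the Pareto frontier. They are incompatible with that rate once a strictly increasing concave welfare function selects the destination. Equation (2) quantifies the loss. Linear weights are the most expensive way to state a preference to a conflict-averse learner, and Nash welfare is among the cheapest.

For the Pareto, Nash and linear goals, the bounds are tight in time and in $A$, up to logarithms. We have not optimized the dependence on $S$, $1-\gamma$ or $\zeta$. Max–min welfare is not strictly increasing, so only our upper bounds cover it.

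## Appendix A: Proof

### A.1 Policy Evaluation

**Lemma A.1 (Survey accuracy).** There is an event $\mathcal E$ of probability at least $1-\delta$ on which $\underline P_h\le P$ at all times, and every survey to accuracy $\varepsilon$ ends with $\ell(\pi)\le\varepsilon$ for all $\pi\in\bigcap_hU_h$.

*Proof.* A binomial variable $X$ with mean $\mu$ satisfies each of

$$X\le\mu+\sqrt{2\mu\iota}+\iota,\qquad X\ge\mu-\sqrt{2\mu\iota}$$

with probability at least $1-e^{-\iota}$, by the Bernstein and Chernoff inequalities. In each batch, condition on the past. Apply the first bound to $N(s,a,s')$ given $N(s,a)$, and the second to $N(s,a)$. Batch $B$ fails with probability at most $2S^2Ae^{-\iota}=\delta/(2B^2)$. Let $\mathcal E$ be the event that no batch fails.

The first bound implies $X-\sqrt{2\iota X}-\iota\le\mu$, whether $X\le\mu$ or $X>\mu$. Hence $\underline P_h\le P$.

After batch $h$, let $g(s,a)=1-\sum_{s'}\underline P_h(s'|s,a)$. Write $N=N(s,a)$ and $x=S\iota/N$. The update and Cauchy–Schwarz give $g\le\min\{1,\sqrt{2x}+x\}$. Considering $x\ge1/5$ and $x<1/5$ separately yields

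$$g^2\le\frac{6x}{1+x}\le\frac{6S\iota}{N+\iota}.$$

The last bound also holds for $N=0$. The mean $\mu$ of $N$ is at least $nq\,\underline d_h^{\sigma_h}\ge(\iota/\beta)\underline d_h^{\sigma_h}$. On $\mathcal E$ we have $N+\iota\ge\max\{\mu/2,\iota\}\ge(\mu+\iota)/3$. Therefore

$$g(s,a)^2\le\frac{18S\beta}{\underline d_h^{\sigma_h}(s,a)+\beta}.$$

First-order optimality of $\sigma_h$ gives $\sum_{s,a}(\underline d_h^\pi+\beta)/(\underline d_h^{\sigma_h}+\beta)\le SA$ for $\pi\in U_h$. The mass that $\pi$ loses at step $h$ is thus

$$\langle\underline d_h^\pi,g\rangle\le\langle\underline d_h^\pi,g^2\rangle^{1/2}\le\sqrt{18S^2A\beta}=\tfrac12(1-\gamma)\varepsilon .$$

Later batches of this survey do not change $\underline P_0,\dots,\underline P_h$. So $1-\|\underline d_h^\pi\|_1\le h(1-\gamma)\varepsilon/2$ for $h\le H$. Summing with weights $(1-\gamma)\gamma^h$ gives $\ell(\pi)\le\varepsilon/2+\gamma^H\le\varepsilon$. ∎

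A survey takes $\widetilde O\big(S^2A/((1-\gamma)^3\varepsilon^2q)\big)$ episodes. We also use the following inversion. If $\Lambda\ge1$ is nondecreasing, then

$$t\le D\Lambda(1/x)/x^2\quad\Longrightarrow\quad x\le\sqrt{D\Lambda(t)/t}.\tag{4}$$

Indeed, either $x\le1/t$ or $\Lambda(1/x)\le\Lambda(t)$.

**Remark A.2 (Learning $\pi_+$).** Suppose $\pi_+$ is unknown, but $d_h^{\pi_+}\le C_0d_h^{\pi_0}$ for $h<\lceil\log(8/\zeta)/(1-\gamma)\rceil$. Every softmax $\pi_0$ satisfies this for some finite $C_0$. Execute $\pi_0$ in each batch. The calculation above bounds the per-step loss of both policies by $\sqrt{18C_0S^2A\iota/n}$. Hence $\ell(\pi_0),\ell(\pi_+)\le\zeta/4$ after $\widetilde O(C_0S^2A/((1-\gamma)^3\zeta^2))$ episodes. At that point $\pi_+$ satisfies the checkable linear conditions

$$\underline F(\sigma)\ge\underline F(\pi_0)+(\ell(\pi_0)+\zeta/2)\mathbf 1,\qquad \underline f_j(\sigma)+\ell(\sigma)\le c_j-\zeta/2 .$$

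By (1), any solution $\sigma$ fulfills Assumption 3.1 with margin $\zeta/2$.

### A.2 Proof of Theorem 5.1

We work on $\mathcal E$. The following invariant holds initially:

$$\pi\text{ is safe},\qquad F(\tilde\pi)\ge F(\pi)+w\zeta\mathbf 1,\qquad f_j(\tilde\pi)\le c_j-w\zeta.\tag{5}$$

**Lemma A.3 (One move).** Suppose (5) holds and $\ell\le\varepsilon$ on $\mathrm{Dom}(\pi)$. Then $\mathrm{Dom}(\pi)\subseteq U(\varepsilon)$. For $\sigma\in U(\varepsilon)$, the operation $\mathrm{Move}(\sigma,\varepsilon,\alpha)$ preserves (5) and decreases no objective of $\pi$.

*Proof.* The inclusion follows from (1). Since $\pi\in\mathrm{Dom}(\pi)$, (1) also gives $F(\sigma)\ge F(\pi)-2\varepsilon\mathbf 1$ and $f_j(\sigma)\le c_j+\varepsilon$. As $\theta w\zeta=2\varepsilon(1-\theta)$, we get $z\in\mathrm{Dom}(\pi)$. So the new $\pi$ is safe and no worse in any objective. Mixing the same safe $z$ into both $\pi$ and $\tilde\pi$ leaves slack at least $(1-\alpha)w\zeta$. ∎

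**Safety and monotonicity.** We claim that phase $k$ starts with $\ell\le\varepsilon_{k-1}$ on $\mathrm{Dom}(\pi)$. This is trivial for $k=1$. During the survey, $\ell$ decreases, and by Lemma A.3 the set $\mathrm{Dom}(\pi)$ shrinks. So the lemma applies at each batch. Every member of the final $\mathrm{Dom}(\pi)$ belonged to every $U_h$, and Lemma A.1 gives it $\ell\le\varepsilon_k$. Lemma A.3 then applies to step 2, which completes the induction.

**Convergence.** The survey in phase $k$ multiplies $w$ by at least $1-(k+1)^{-2}$. Since $\prod_{k\ge1}(1-(k+1)^{-2})=1/2$, we have $w\ge2^{-k}$ throughout phase $k$ before its last move. That move therefore has $\theta\le2/(k+1)^2$.

Let $\Gamma_k$ be the gap after phase $k$, and let $\Gamma$ be the gap just before its last move. The gap never increases, so $\Gamma\le\Gamma_{k-1}$. By (1) and $\mathrm{Dom}(\pi)\subseteq U(\varepsilon_k)$,

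$$\xi^\top\big(F(\hat\sigma)-F(\pi)\big)\ge\Gamma-\varepsilon_k.$$

The last move thus raises $\xi^\top F(\pi)$ by at least $(1-\theta)(\Gamma-\varepsilon_k)/2$. Consequently,

$$2^k\Gamma_k\le\Big(1+\frac2{(k+1)^2}\Big)2^{k-1}\Gamma_{k-1}+\frac1{2(k+1)^2}.$$

Using $\Gamma_0\le1$ and $\sum_{k\ge1}(k+1)^{-2}<0.65$, we obtain $\Gamma_k\le5\cdot2^{-k}$.

**Episode count.** In each survey move, $1-\theta\ge\zeta/5$. For $k=1$ this follows from $w\ge1/2$, and for $k\ge2$ from $2\varepsilon_{k-1}\le w\zeta$. We may therefore take $q=\zeta/(5(k+1)^2H)$. Phases $1,\dots,k$ then use at most $D4^k\,\mathrm{poly}(k,\log(D/\delta))$ episodes. An episode $t$ in phase $k$ has $\Gamma(\pi_t)\le10\cdot2^{-k}$, and (4) gives the stated rate.

Finally, $F(\pi_t)$ increases to a safe value vector $y$, by compactness. Any safe value $y'\ge y$ has $\xi^\top(y'-y)\le\Gamma(\pi_t)\to0$, so $y'=y$. ∎

### A.3 Proof of Theorem 5.2

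Concavity and $0\le W\le1$ give

$$W((1-\theta)y+\theta y')\ge W(y)-\theta.\tag{6}$$

If $y\ge\lambda\mathbf 1$ with $\lambda>0$, and $y'\ge y-\varepsilon\mathbf 1$, then $y'\ge(1-\varepsilon/\lambda)_+\,y$. Hence

$$W(y')\ge W(y)-\varepsilon/\lambda.\tag{7}$$

**Lemma A.4 (Scaling).** For $\lambda\ge1$, we have $\omega_{\mathcal B}(\lambda\eta)\le2\lambda\,\omega_{\mathcal B}(\eta)$. Also $\eta\le4\omega^+(\eta)$ for $0<\eta\le1$.

*Proof.* Take a segment on which $W$ varies by at most $\lambda\eta$. From a maximizer of $W$ on it, move a fraction $1/\lambda$ of the way to the farther endpoint. By concavity, $W$ varies by at most $\eta$ on this subsegment, whose relative length is at least $1/(2\lambda)$. For the second claim, take $\lambda=1/\eta$ and use $\omega^+(1)\ge1/2$. ∎

Call $\sigma$ *$\eta$-good* if it is safe, $F(\sigma)\ge F(\pi_0)+\frac\zeta2\mathbf 1$, and $L(\sigma)\le\eta$. These policies form a convex set on which welfare lies in $[W^*-\eta,W^*]$. Any two of their value vectors are therefore within $\omega^+(\eta)$ in the sup norm.

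We again work on $\mathcal E$. After phase 0, Lemma A.1 gives $F(\pi_0)-\frac\zeta8\mathbf 1\le b\le F(\pi_0)$.

**Lemma A.5 (Candidates).** If $\eta\le1$ and $\ell(\pi^*)\le\zeta\eta/8$, then $\pi^*\in V(\eta)$, and $\mathrm{Rect}_\eta(\sigma)$ is $\eta$-good for all $\sigma\in V(\eta)$.

*Proof.* By (1) and (7), $\pi^*\in C(\eta)$ and $W(\underline F(\pi^*))\ge W^*-\eta/8$.

Every $\sigma\in C(\eta)$ satisfies $f_j(\sigma)\le c_j+\zeta\eta/8$ and $F(\sigma)\ge F(\pi_0)+\frac{3\zeta}4\mathbf 1$. So $\mathrm{Rect}_\eta(\sigma)$ is safe and satisfies the same lower bound on $F$. By (1) and (6),

$$W^*\ge W\big(F(\mathrm{Rect}_\eta(\sigma))\big)\ge W(\underline F(\sigma))-\eta/8 .$$

The maximum of $W\circ\underline F$ on $C(\eta)$ is thus within $\eta/8$ of $W^*$, which gives $\pi^*\in V(\eta)$. For $\sigma\in V(\eta)$, the same display bounds the loss of its rectification by $\eta/8+\eta/4+\eta/8\le\eta$. ∎

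Lemmas A.1 and A.5 show inductively that phase $k$ ends with $\ell(\pi^*)\le\zeta\eta_k/8$. Hence $\bar\pi_k$ is $\eta_k$-good. In phase $k\ge1$, every bracketed policy in Algorithm 3 is $\eta_{k-1}$-good.

We need two properties of the schedule:

$$\omega^+(\eta_k)>R_k/4\ \text{ always},\qquad \omega^+(\eta_k)\le R_k\ \text{ if phase }k\text{ is not terminal}.\tag{8}$$

The second is the definition of $\hat\eta_k$. For the first, note that $\hat\eta_k<1$ because $\omega^+(1)>R_0$. If $\hat\eta_k>0$, maximality gives $\omega^+(2\hat\eta_k)>R_k$, and Lemma A.4 applies. If $\hat\eta_k=0$, then $\omega^+>R_k$ at every positive argument. The same argument gives $\hat\eta_{k+1}\le\hat\eta_k/2$, so every phase that is reached has $k\le1+\log_2(1/\eta_k)$.

**Safety and monotonicity.** For any $\sigma$, the policy $(\zeta\sigma+\pi_+)/(1+\zeta)$ lies in $\mathrm{Dom}(\pi_0)$, since all values lie in $[0,1]$. Phase 0 is therefore safe and monotone. It transfers total weight $\zeta/4$, so its last value is at most

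$$F(\pi_0)+\tfrac\zeta4\mathbf 1\le F\big(w_0\pi_0+(1-w_0)\bar\pi_0\big).$$

All later policies have the form $w\pi_0+(1-w)\sigma$ with $\sigma$ good, and hence are safe. Passing from $(w,\sigma)$ to $(w',\sigma')$ changes the value by

$$(w-w')\big(F(\sigma')-F(\pi_0)\big)+(1-w)\big(F(\sigma')-F(\sigma)\big).$$

This is nonnegative whenever

$$w-w'\ge\tfrac2\zeta\|F(\sigma')-F(\sigma)\|_\infty.\tag{9}$$

In phase $k\ge1$, start from $(w_{k-1},\bar\pi_{k-1})$. By (8), each batch changes the bracketed value by at most $R_{k-1}/H$. It lowers $w$ by $2R_{k-1}/(\zeta H)$, so (9) holds.

Passing from the last batch to $(w_k,\bar\pi_k)$ changes the bracketed value by at most $R_{k-1}$. Since $w_{k-1}-w_k=4R_{k-1}/\zeta$, it lowers $w$ by $2R_{k-1}/\zeta$, and (9) holds again. At termination, setting $w=0$ also satisfies (9). The executed policies form a subsequence of this monotone chain.

**Error and regret.** In phase $k\ge1$, (6), (8) and Lemma A.4 give

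$$L(\pi_t)\le w_{k-1}+\eta_{k-1}\le w_{k-1}+4R_{k-1}\le4^{1-k}.$$

The last bound also holds in phase 0. By (8), in every phase,

$$L(\pi_t)\le\frac{128}{3\zeta}R_k\le\frac{171}\zeta\,\omega^+(\eta_k).\tag{10}$$

We may take $q=\zeta^2/(8H)$ in phase 0 and $q=1/(4H)$ afterward. Phases $0,\dots,k$ therefore use at most $D\eta_k^{-2}\,\mathrm{polylog}(2D/(\delta\eta_k))$ episodes. For $\bar\eta=0$, combining (4) and (10) proves the first claim.

For $\bar\eta>0$, there are $O(\log(2/\bar\eta))$ phases. Lemma A.4 gives $\omega^+(\eta_k)/\eta_k^2\le2\omega^+(\bar\eta)/\bar\eta^2$. Their total regret is thus $\widetilde O(D/\zeta)\,\omega^+(\bar\eta)/\bar\eta^2$. Each later episode loses at most $\bar\eta$. ∎

### A.4 Proof of Theorem 5.3

Let $\mathcal B=[2\zeta,1/4]^m$, and let $e_i$ be the $i$th unit vector. By strict monotonicity and compactness, there is $\kappa\in(0,1]$ with $W(y+e_i/2)-W(y)\ge\kappa/2$ for all $y\in\mathcal B$ and all $i$. Concavity then gives

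$$W(y-se_i)\le W(y)-\kappa s\qquad(y\in\mathcal B,\ 0\le s\le y_i).\tag{11}$$

**Two competing targets.** Let $W$ vary by at most $\eta\ge0$ on $[u,v]\subset\mathcal B$. Put $\omega=\|u-v\|_\infty>0$ and $r=\kappa\zeta\omega\le1/32$. Assume

$$\eta\le\kappa\zeta r/32.\tag{12}$$

We claim that each endpoint exceeds the other by at least $r$ in some coordinate. By symmetry, suppose $v_i-u_i=\omega$, and let $r'=\max_l(u_l-v_l)_+$. Apply (7) and (11) to the coordinatewise minimum $u\wedge v$:

$$W(u)-\frac{r'}{2\zeta}\le W(u\wedge v)\le W(v)-\kappa\omega.$$

Thus $r'\ge2\zeta(\kappa\omega-\eta)\ge r$, proving the claim.

**The instances.** There is an initial state with zero reward, and there are three absorbing states $s_u,s_v,s_\bot$. Their reward vectors are $2u/\gamma$, $2v/\gamma$ and $0$. Any further states are unreachable.

At the initial state, $K=\lfloor(A-1)/2\rfloor\ge A/4$ actions have type $u$, and $K$ have type $v$. The remaining actions are idle and lead to $s_\bot$. Fix $\Delta\in[0,1/2]$.

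- In $M_0$, each non-idle action reaches the state of its type with probability $(1-\Delta)/2$, and otherwise reaches $s_\bot$.
- In $M_a$, this probability is raised to $1/2$ for the single non-idle action $a$.

Let $\pi_0$ be idle, and let $\pi_+$ play a fixed non-idle action. Every non-idle action has value at least $\zeta\mathbf 1$, and some optimal policy never idles. Both assumptions therefore hold.

Suppose a policy chooses the two types with probabilities $\lambda_u,\lambda_v$. Its value is $x_uu+x_vv$, where $(1-\Delta)\lambda_u\le x_u\le\lambda_u$ and likewise for $v$. Call $\psi=1-x_u-x_v$ its *deficit*.

If $\pi$ has deficit $\psi$, then $y=F(\pi)+\psi u$ lies on $[u,v]$, and $F(\pi)\le y-2\zeta\psi\mathbf 1$. In $M_a$ one endpoint is attainable, so $W^*\ge W(y)-\eta$. By (11), for $0\le\tau\le2\zeta\psi$,

$$F(\pi')\le F(\pi)+\tau\mathbf 1\quad\Longrightarrow\quad L(\pi')\ge\kappa(2\zeta\psi-\tau)-\eta.\tag{13}$$

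For a given episode $n$, define three events that partition the possible choices of $\pi_n$:

- $E_0$: $\lambda_u+\lambda_v<1-r/8$.
- $E_v$: $E_0$ fails and $\lambda_v\ge\lambda_u$.
- $E_u$: $E_0$ fails and $\lambda_u>\lambda_v$.

**Lemma A.6 (Hold back or lock in).** Let $\Delta\le r/8$. Consider a run in $M_a$ that is monotone with tolerance $\tau=\zeta r/8$.

1. On $E_0$, $L(\pi_t)\ge\kappa\zeta r/16$ for all $t\le n$.
2. On $E_v$, if $a$ has type $u$, then $L(\pi_t)\ge\kappa\zeta\Delta/2-\eta$ for all $t\ge n$. The same holds with the types exchanged.

*Proof.* On $E_0$, the deficit of $\pi_n$ exceeds $r/8$. Every earlier policy satisfies $F(\pi_t)\le F(\pi_n)+\tau\mathbf 1$. By (13) and (12), its loss is at least $\kappa\zeta r/8-\eta\ge\kappa\zeta r/16$.

On $E_v$, the policy $\pi_n$ has $x_u+x_v\ge1-r/4$ and $x_v\ge7/16$. Choose $i$ with $G=v_i-u_i\ge r$. Since $u_i\le1/4$, for $t\ge n$ we have

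$$u_i+x_v(\pi_t)G\ \ge\ f_i(\pi_t)\ \ge\ f_i(\pi_n)-\tau\ \ge\ u_i-\frac r{16}+\frac{7G}{16}-\frac r8 .$$

Hence $x_v(\pi_t)\ge1/4$. Because $a$ has type $u$, we have $x_v=(1-\Delta)\lambda_v$. The deficit of $\pi_t$ is therefore at least $\Delta\lambda_v\ge\Delta/4$. Apply (13) with $\pi'=\pi=\pi_t$ and $\tau=0$. ∎

**Indistinguishability.** Let $n\le K/(200\Delta^2)$. For each type, some action $a$ is played at most $n/K$ times in expectation during the first $n$ episodes of $M_0$. Each play contributes at most $\Delta^2$ to the relative entropy from $M_0$ to $M_a$, and other actions contribute nothing. By the chain rule and Pinsker's inequality, the two laws of $\pi_n$ differ by at most $1/20$ in total variation.

**Parts (a) and (b).** Given $\eta>0$, choose $[u,v]$ attaining $\omega^-(\eta)$. The estimate (3), which uses only concavity, shows that (12) holds for all small $\eta$. Set $\Delta=4\eta/(\kappa\zeta)\le r/8$ and $c_1=(\kappa\zeta)^2/12800$. Then $c_1\omega^-(\eta)\le\zeta r/8$, and the indistinguishability bound applies whenever $1\le n\le c_1A/\eta^2$.

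One of $E_0,E_u,E_v$ has probability at least $1/3$ in $M_0$. Choose the rarely played action $a$ of type $v$ for $E_u$, and of type $u$ otherwise. In $M_a$, that event occurs together with monotonicity with probability at least $1/3-1/20-1/10>1/6$. By Lemma A.6, one of the following statements has probability at least $1/6$ in $M_a$:

$$\text{(i) }L(\pi_t)\ge c_1\omega^-(\eta)\text{ for all }t\le n;\qquad\text{(ii) }L(\pi_t)\ge\eta\text{ for all }t\ge n.$$

For (a), take $n=\lfloor\min\{c_1A/\eta^2,T/2\}\rfloor$, which is at least one for small $\eta$. All losses are nonnegative because there are no constraints. Statement (i) gives regret at least $nc_1\omega^-(\eta)$, and (ii) gives at least $T\eta/2$. Since $\omega^-(\eta)\ge\eta$ by (12), both imply the claim.

For (b), consistency excludes (ii), because $1/6>\delta$. Take $n=t$ and $\eta=\sqrt{c_1A/t}$ in (i), and apply Lemma A.4.

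**Part (c).** Use the segment on which $W$ is constant, with $\eta=0$. First consider the instance with $\Delta=0$. By (13), $E_0$ implies $L(\pi_n)\ge\kappa\zeta r/4$. A consistent learner therefore has $\Pr(E_0)\le1/5$ at some finite $n$. One of $E_u,E_v$ then has probability at least $2/5$. Say it is $E_v$, the other case being identical.

Fix this $n$ and an action $a$ of type $u$. Choose $\Delta\in(0,r/8]$ so small that the first $n$ episodes of $M_a$ are within $1/20$ in total variation of those with $\Delta=0$. In $M_a$, the event $E_v$ and monotonicity hold together with probability at least $1/4$. Lemma A.6 then gives $L(\pi_t)\ge\kappa\zeta\Delta/2$ for all $t\ge n$, contradicting consistency. ∎

**Remark A.7 (Optimality of the Pareto rate).** Under the parameter conditions of Theorem 5.3, let $n\ge A$. Use the same instances with $u=v=\frac14\mathbf 1$ and $\Delta=\sqrt{K/(200n)}$. In $M_0$, one of the events $\lambda_u\le1/2$ and $\lambda_v\le1/2$ has probability at least $1/2$. Choose a rarely played action $a$ of the corresponding type. In $M_a$, that event has probability at least $0.45$, and it forces a deficit of at least $\Delta/2$. Hence $\Gamma(\pi_n)\ge\Delta/8=\Omega(\sqrt{A/n})$.

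The gap of a conflict-averse learner is nonincreasing, so its cumulative gap is $\Omega(\sqrt{An})$ with probability at least $0.35$.
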